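# Random Flat Butterfly: Square-Root Depth at Near-Linear Cost for Residual Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A flat butterfly replaces a product of $m$ residual factors by a sum. It costs the same FLOPs as the product and takes one sequential step instead of $m$, but its accuracy is guaranteed only when the total residual strength $T$ is small. We ask whether depth can still be removed without adding FLOPs when $T$ is large. For symmetric dissipative factors, the answer depends on randomness. Every static schedule with $D\ll T$ rounds needs $\Omega(mT/D)$ multiplications by factors, even with learned coefficients, and this is tight up to logarithms. A random schedule, drawn without looking at the weights, needs only $\tilde O(m)$ multiplications and $\tilde O(\sqrt T)$ rounds, and this depth is optimal up to logarithms. For full-strength factors, this lowers the cost of square-root depth from $m^{3/2}$ to nearly $m$.

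## 1 Introduction

Products of sparse factors are cheap in arithmetic but awkward on parallel hardware, because each factor waits for the previous one. Butterfly matrices [6] are the standard example. Dao et al. [7] address this by writing a butterfly in residual form and keeping the first-order term:

$$M=(I+\lambda B_m)\cdots(I+\lambda B_1)\ \approx\ I+\lambda(B_1+\dots+B_m).$$

Both sides use each factor once, yet the flat side runs up to $3\times$ faster in their benchmarks. Their guarantee [7, Theorem 4.3] requires the total strength of the factors to be small. With $\|B_i\|\le1$, we measure this strength by $T=\lambda m$.

For large $T$, the available options give up either depth or FLOPs. One can cut the product into about $T$ weak pieces and expand each, which leaves depth about $T$. One can multiply neighboring butterfly factors together, but the number of nonzeros grows exponentially in the number merged. For positive contractions, recent work [11] gives polynomial approximations of degree $\tilde O(\sqrt T)$, and evaluating them directly uses every factor in every round. This leads to our question:

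> *Beyond the first-order regime, how many extra FLOPs must be spent to make a residual product shallower?*

We answer it, up to logarithmic factors, for symmetric factors with $-I\preceq B_i\preceq0$. The factors need not commute.

- **Static flattening is expensive.** If the schedule of multiplications is fixed, then dividing the depth $T$ by $S$ multiplies the cost by $\Omega(S)$. This holds however the coefficients are chosen.
- **Random flattening is almost free.** We give a random schedule with depth $\tilde O(\sqrt T)$ that uses $\tilde O(m)$ multiplications in total. The dependence on the accuracy is logarithmic.
- **The depth and the hypothesis are tight.** Depth $\Omega(\sqrt T)$ is necessary, and for general contractive factors depth $\Omega(T)$ is necessary.

| Method | Depth | Multiplications | Range |
|---|---|---|---|
| Sequential product | $m$ | $m$ | all $T$ |
| Flat butterfly [7] | $1$ | $m$ | $T\ll1$ |
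| Best static schedule | $D$ | $\tilde\Theta(mT/D)$ | $\sqrt T\lesssim D\lesssim T$ |
| Random flattening | $\tilde O(\sqrt T)$ | $\tilde O(m)$ | $T\ge2$ |

Tildes and $\lesssim$ hide powers of $\log(m/\epsilon)$, where $\epsilon$ is the error. The results are asymptotic. Our constants are large, so the gain appears only for long products, and we report no experiments.

## 2 Problem Setting

**Residual products.** Fix $0<\lambda\le1$ and assume $T=\lambda m\ge2$. We call $B_i\in\mathbb R^{n\times n}$ *dissipative* if it is symmetric and $-I\preceq B_i\preceq0$. Write

$$Q_i=-\lambda B_i,\qquad x_0=x,\qquad x_i=(I-Q_i)x_{i-1},$$

so that $0\preceq Q_i\preceq\lambda I$ and $x_m=Mx$. The $B_i$ may be the factor matrices of one block butterfly or of a stack of them. Other examples are sequences of orthogonal projections, gradient steps on convex quadratic losses, and delta-rule updates [19].

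**Cost model.** Like the flat butterfly, we reuse the given factors and never multiply them together.

**Definition 2.1.** A *flattening* proceeds in rounds. In each round it multiplies some factors by vectors, each of which is a scalar linear combination of $x$ and of results from earlier rounds. Its output is another such combination. Its *depth* $D$ is the number of rounds, and its *size* $W$ is the number of multiplications. Its *schedule* records which factors are used in which rounds.

The flat butterfly has depth $1$ and size $m$. Multiplying by a block butterfly factor of block size $b$ takes $O(nb)$ FLOPs. The linear combinations are therefore not negligible, and our upper bound also counts *vector operations* (adding two vectors or scaling one).

## 3 Random Flattening

We estimate $Mx$ from a random sample of multiplications. Three obstacles shape the design.

1. **Dependencies.** If every sample waits for all samples of earlier factors, nothing is parallel. We give each sample a random virtual time, and let it wait only for samples that precede it in both factor index and time.
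2. **Noise.** Each sample injects noise, which later samples amplify. We combine samples using a kernel that keeps this cascade subcritical.
3. **Accuracy.** A small sample gives only constant relative error. We alternate sampling with flat rounds that compute an exact residual.

### 3.1 Random Schedules

Set
$$\Lambda=\lceil\log_2T\rceil+20,\qquad \tau=2^{-\Lambda},\qquad K=72/\tau,\qquad q=1100\,\lambda\Lambda^2\tau .$$
Since $\Lambda\ge21$, we have $q<1$.

**Definition 3.1.** The *sample* $\Omega$ contains each point of $[m]\times\{0,\dots,K-1\}$ independently with probability $q$. Write $(j,u)\prec(i,t)$ if $j<i$ and $u\le t$. The expected size of $\Omega$ is
$$N=qmK=79200\,T\Lambda^2.$$
We call $\Omega$ *good* if $|\Omega|\le8N$ and it has no $\prec$-chain with $\lceil20\sqrt N\rceil$ points.

A chain is an increasing subsequence of random points. This is the source of the square root in the depth.

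### 3.2 The Multiscale Kernel

**Definition 3.2.** For $0\le\ell\le\Lambda$ let $\theta_\ell=2^{-\ell}$. Let $p_\ell=\tau2^\ell/\Lambda$ for $\ell<\Lambda$, and let $p_\Lambda=1-\sum_{\ell<\Lambda}p_\ell>0$. With the convention $0^0=1$, define
$$\kappa(t)=\sum_{\ell=0}^{\Lambda}p_\ell\,\theta_\ell(1-\theta_\ell)^t,\qquad t=0,1,2,\dots$$

This is a mixture of geometric distributions, with mean at most $1/\tau$. Write $\hat\kappa(\zeta)=\sum_t\kappa(t)\zeta^t$, and let $\oint$ denote the average over the unit circle $|\zeta|=1$. The amplification of noise is governed by
$$\Gamma=\oint\frac1{\operatorname{Re}(1/\hat\kappa)},$$
and our analysis needs about $T\Gamma/\tau$ samples. A single exponential moving average with rate $\tau$ has $\Gamma=\sqrt{\tau/(2-\tau)}$, which would cause a polynomial overhead. The mixture has $\Gamma\le15\Lambda^2\tau$.

### 3.3 Random Flat Butterfly: Flat Rounds + Sampled Rounds

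We maintain guesses $y_i$ for the activations $x_{i-1}$, starting from $y_i=0$. We run $J=\lceil\log_2(T/\epsilon^2)\rceil$ phases. Each phase draws a fresh $\Omega$. It does nothing if $\Omega$ is not good, and otherwise performs three steps.

1. **Flat round.** Compute all $Q_iy_i$ in parallel, and form the residuals
$$r_i=x-\sum_{j<i}Q_jy_j-y_i .$$
2. **Sampled rounds.** For every grid point define
$$w_{i,t}=(\kappa*\kappa)(t)\,r_i-\sum_{\substack{(j,u)\in\Omega\\ (j,u)\prec(i,t)}}\kappa(t-u)\,g_{j,u},\qquad g_{i,t}=\frac1q\,Q_iw_{i,t}.\tag{1}$$
Compute these vectors only for $(i,t)\in\Omega$. A point is handled in the round given by the length of the longest chain in $\Omega$ ending at it.
3. **Update.** Set $y_i\leftarrow y_i+\sum_{t<K}(1-t/K)\,w_{i,t}$. By (1), this is a linear combination of vectors already computed.

A final flat round outputs $\tilde x_i=x-\sum_{j\le i}Q_jy_j$ for every $i$. Neither the schedule nor the coefficients depend on the factors or on $x$.

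## 4 Theoretical Analysis

We first bound the error and cost of the method. We then show that no static schedule comes close to it, and that its depth is nearly optimal. The appendices contain the proofs.

### 4.1 Accuracy and Cost of Random Flattening

**Theorem 4.1.** Let $0<\epsilon\le1/2$. For all dissipative factors, in any dimension, and every input $x$,
$$\mathbb E\max_{i\le m}\|\tilde x_i-x_i\|^2\le\epsilon^2\|x\|^2 .$$
For every outcome of the random choices,
$$D=O\big(\sqrt T\,\log T\,\log(T/\epsilon)\big),\qquad W=O\big((m+T\log^2T)\log(T/\epsilon)\big).$$
The linear combinations take $O\big((m+T\log^5m)\log(T/\epsilon)\big)$ vector operations in total, and $O(\log m)$ parallel steps per round.

In particular, a product of $m$ arbitrary orthogonal projections can be applied in $\tilde O(\sqrt m)$ rounds with $\tilde O(m)$ projections in total. The theorem also covers the backward pass, because $M^\top$ is the same product in reverse order. Biases can be included as well.

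**Corollary 4.2.** For the affine recursion $x_i=(I-Q_i)x_{i-1}+c_i$, the same cost bounds give $\mathbb E\max_i\|\tilde x_i-x_i\|^2\le\epsilon^2\max_{0\le i\le m}\|x_i\|^2$.

### 4.2 The Cost of Static Flattening

**Theorem 4.3.** Fix a schedule with $1\le D\le T/112$ and
$$D\cdot W<\frac{mT}{1792}.$$
There are dissipative factors and a unit vector $x$ on which every flattening with this schedule has error at least $1/2$. This holds even if the coefficients depend on the factors and on $x$. The factors can be taken to be block butterfly factor matrices of any block size $b\ge1+T/(56D)$.

At depth $\tilde O(\sqrt T)$, a static schedule thus needs $\tilde\Omega(m\sqrt T)$ multiplications, against $\tilde O(m)$ in Theorem 4.1. The bound is tight along the whole trade-off curve. This follows from the failure-counting polynomials of [11], and we include the short derivation.

**Proposition 4.4.** For every integer $1\le G\le T$ and $0<\epsilon\le1/2$, one deterministic flattening has operator-norm error at most $\epsilon$ on all dissipative factors, with
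$$D=O\big(\sqrt{GT}\log(m/\epsilon)\big),\qquad W=O\big(m\sqrt{T/G}\,\log(m/\epsilon)\big).$$

### 4.3 Optimality of the Depth

The last statement is a standard polynomial argument.

**Proposition 4.5.** Consider a random flattening of depth at most $D$, drawn independently of the factors and the input, whose root-mean-square error on unit inputs is at most $1/8$.

1. If this guarantee holds for all dissipative factors, then $D\ge\sqrt{T/6}$.
2. If it holds for all factors with $\|B_i\|\le1$ and $\|I+\lambda B_i\|\le1$, then $D\ge T/6$.

## 5 Related Work

**Shallow versions of products.** Flat butterflies are due to Dao et al. [7], who suggest looking for richer approximations. Monarch matrices [8] reduce depth by using denser factors. The closest result to ours is [11], which approximates ordered products of positive contractions by low-degree polynomials for use in quantum algorithms. That construction already gives square-root depth. What is new here is reaching this depth at near-linear size, and proving that static schedules cannot.

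**Parallelism across layers and time.** Multigrid methods [3, 12], parallel Newton methods [10] and Picard iteration [2] evaluate many steps at once and repeat. Theorem 4.3 applies to such schemes when they follow a fixed schedule and only combine factor–vector products linearly. It does not cover scans that multiply matrices together. The triangular system in our analysis is the one behind the WY representation [5] and the parallel delta rule [19].

**Randomization.** Dropping residual layers at random is known as stochastic depth [15]. Correcting a sampled solver with exact residuals goes back to Halton [13]. Randomization also helps provably in finite-sum optimization [1, 18], where the goal is a minimizer and the order of the terms is irrelevant.

**Techniques.** The square-root bound on chains is the classical one for increasing subsequences [14]. Our noise estimate is a mean-square stability argument in the style of [17]. The multiscale kernel was suggested by the unpredictable paths of [4]. The hard instance combines the chain constructions of first-order optimization [9] with the familiar fact that slowly rotating projections lose little norm.

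## 6 Conclusion

The flat butterfly removes depth at no cost in FLOPs when the residual branches are weak. For strong dissipative branches, a static schedule loses this property, while a random schedule keeps it up to logarithms, down to the optimal depth. We do not know whether the logarithmic overhead is necessary. Our analysis treats each frequency separately and so relies on linearity. Whether near-linear size is possible at this depth for nonlinear layers remains open.

## Appendix A: Analysis of Random Flattening

### A.1 The Kernel

**Lemma A.1.** On the unit circle, $\hat\kappa\ne0$ and $\operatorname{Re}(1/\hat\kappa)\ge1$. Moreover, $\Gamma\le15\Lambda^2\tau$.

*Proof.* Fix $|\zeta|=1$, and put $\delta=|1-\zeta|$ and $k=\hat\kappa(\zeta)$. Then $k=\sum_\ell p_\ell k_\ell$, where
$$k_\ell=\frac{\theta_\ell}{1-(1-\theta_\ell)\zeta},\qquad |k_\ell|^2=\frac{\theta_\ell^2}{\theta_\ell^2+(1-\theta_\ell)\delta^2}.$$
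Each term satisfies $\operatorname{Re}(1/k_\ell)\ge1$, that is, $\operatorname{Re}k_\ell\ge|k_\ell|^2>0$. The set $\{z:\operatorname{Re}z\ge|z|^2\}$ is a disc. By convexity, $\operatorname{Re}k>0$ and $\operatorname{Re}k\ge|k|^2$, which proves the first claim.

Now suppose $\delta\ge\tau$. Since $\delta\le2$,
$$\theta_\ell^2+(1-\theta_\ell)\delta^2\ge\delta^2(1-\theta_\ell/2)^2\ge\delta^2/4 .$$
Hence $|k|\le(2/\delta)\sum_\ell p_\ell\theta_\ell\le4\tau/\delta$.

Some $\ell<\Lambda$ has $\theta_\ell\in[\delta/2,2\delta]$. Keeping only that term,
$$\operatorname{Re}k\ge p_\ell|k_\ell|^2\ge\frac\tau\Lambda\cdot\frac{\theta_\ell}{\theta_\ell^2+\delta^2}\ge\frac{2\tau}{5\Lambda\delta}.$$
Therefore
$$\frac1{\operatorname{Re}(1/k)}=\frac{|k|^2}{\operatorname{Re}k}\le\min\Big(1,\frac{40\Lambda\tau}\delta\Big).$$
This bound also holds for $\delta<\tau$, where the minimum equals $1$. With $u=|\arg\zeta|/\pi$ we have $\delta\ge2u$, so
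$$\Gamma\le\tau+\int_\tau^1\frac{20\Lambda\tau}u\,du=\tau+20(\ln2)\Lambda^2\tau\le15\Lambda^2\tau.\qquad\blacksquare$$

### A.2 A Single Frequency

Let $R_i=Q_i^{1/2}$; these square roots appear only in the analysis. On $(\mathbb C^n)^m$ define the strictly block lower triangular operator $A$, and the maps $C_j:\mathbb C^n\to(\mathbb C^n)^m$, by
$$(Az)_i=R_i\sum_{j<i}R_jz_j,\qquad (C_jf)_i=\mathbf 1[i>j]\,R_if .$$

**Lemma A.2.** Let $k\in\mathbb C$ be nonzero with $a:=\operatorname{Re}(1/k)\ge1$. Put $H=(k^{-1}I+A)^{-1}$ and $V=kH(I+A)$. Then
$$\|HC_j\|^2\le\frac1a,\qquad\|V\|\le\frac3a,\qquad\|V-I\|^2\le9(1-\operatorname{Re}k).$$

*Proof.* The inverse exists because $A$ is nilpotent. For any $z$, let $s=\sum_iR_iz_i$. Expanding $\|s\|^2$ gives
$$2\operatorname{Re}\langle Az,z\rangle=\|s\|^2-\sum_i\|R_iz_i\|^2\ge\|s\|^2-\|z\|^2 .$$
Since $a-\frac12\ge\frac a2$,
$$\operatorname{Re}\langle(k^{-1}I+A)z,z\rangle\ge\frac a2\|z\|^2+\frac12\|s\|^2.\tag{2}$$
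In particular, $\|H\|\le2/a$.

Take $z=HC_jf$. By triangularity, $z_i=0$ for $i\le j$. The left side of (2) therefore equals $\operatorname{Re}\langle f,s\rangle$, which is at most $\frac12\|f\|^2+\frac12\|s\|^2$. This gives $\|z\|^2\le\|f\|^2/a$.

Writing $I+A=(k^{-1}I+A)+(1-k^{-1})I$ shows that
$$V=kI+(k-1)H,\qquad V-I=(k-1)(I+H).$$
We have $|k|\le1/a$. Also $|k|^2\le\operatorname{Re}k$, so $|1-k|^2\le1-\operatorname{Re}k\le1$. The remaining two bounds follow. $\blacksquare$

### A.3 A Single Phase

We measure the error of the guesses by
$$\Delta=\big(R_i(x_{i-1}-y_i)\big)_{i\le m}.$$

**Lemma A.3.** Fix the guesses, and run steps 1–3 whether or not $\Omega$ is good. The new error $\Delta'$ satisfies $\mathbb E\|\Delta'\|^2\le\frac14\|\Delta\|^2$.

*Proof.* **Residual.** Since $x=x_{i-1}+\sum_{j<i}Q_jx_{j-1}$,
$$r_i=(x_{i-1}-y_i)+\sum_{j<i}Q_j(x_{j-1}-y_j).$$
Thus $(R_ir_i)_i=(I+A)\Delta$.

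**Noise.** Let $\xi_{j,u}$ be the indicator of $(j,u)\in\Omega$, and set
$$\nu_{j,u}=(\xi_{j,u}/q-1)\,Q_jw_{j,u}.$$
The vector $w_{j,u}$ depends only on indicators with first index less than $j$. Hence $\mathbb E\nu_{j,u}=0$.

If $(j,u)\ne(j',u')$ and $j\ge j'$, then $\xi_{j,u}$ is independent of the pair $(w_{j,u},\nu_{j',u'})$. So for all deterministic matrices $X,X'$,
$$\mathbb E\langle X\nu_{j,u},X'\nu_{j',u'}\rangle=0.\tag{3}$$
Finally, because $\|R_j\|^2\le\lambda$,
$$\mathcal N:=\sum_{j,u}\mathbb E\|\nu_{j,u}\|^2\le\frac\lambda q\sum_{j,u}\mathbb E\|R_jw_{j,u}\|^2.\tag{4}$$
The grid and the sample space are finite, so $\mathcal N<\infty$.

**Generating functions.** Equation (1) can be written as
$$w_{i,t}=(\kappa*\kappa)(t)\,r_i-\sum_{j<i}\sum_{u\le t}\kappa(t-u)\,\big(Q_jw_{j,u}+\nu_{j,u}\big).$$
Set $\nu_{j,u}=0$ for $u\ge K$, and use this equation to define $w_{i,t}$ for $t\ge K$ as well. By induction on $i$, each sequence $(w_{i,t})_t$ is absolutely summable.

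For $|\zeta|=1$, let $v(\zeta)=\big(\sum_t\zeta^tR_iw_{i,t}\big)_i$ and $k=\hat\kappa(\zeta)$. The recursion becomes
$$v=k^2(I+A)\Delta-kAv-k\sum_{j,u}\zeta^uC_j\nu_{j,u}.$$
Solving for $v$ in the notation of Lemma A.2,
$$v=V\Delta-\sum_{j,u}\zeta^uHC_j\nu_{j,u}.$$
The noise terms have mean zero and are orthogonal by (3). Lemmas A.1 and A.2 therefore give, at every $\zeta$,
$$\mathbb E\|v\|^2\le\frac{9\|\Delta\|^2+\mathcal N}{\operatorname{Re}(1/k)},\qquad \mathbb E\|v-\Delta\|^2\le9(1-\operatorname{Re}k)\|\Delta\|^2+\mathcal N.\tag{5}$$

**Total noise.** By (4), Parseval's identity and the first bound in (5),
$$\mathcal N\le\frac\lambda q\oint\mathbb E\|v\|^2\le\frac{\lambda\Gamma}q\big(9\|\Delta\|^2+\mathcal N\big).$$
Lemma A.1 gives $\lambda\Gamma/q\le15/1100<1/73$. Rearranging yields $\mathcal N\le\|\Delta\|^2/8$.

**Update.** The Fejér kernel $\Phi(\zeta)=\sum_{|t|<K}(1-|t|/K)\zeta^t$ is nonnegative and has average $1$. Step 3 says that $\Delta'=\oint\Phi\cdot(\Delta-v)$. Also,
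$$\oint\Phi\cdot(1-\operatorname{Re}\hat\kappa)=\sum_t\kappa(t)\min(1,t/K)\le\frac1{\tau K}=\frac1{72}.$$
Jensen's inequality and the second bound in (5) now give
$$\mathbb E\|\Delta'\|^2\le\tfrac9{72}\|\Delta\|^2+\mathcal N\le\tfrac14\|\Delta\|^2.\qquad\blacksquare$$

**Lemma A.4.** The sample is good with probability at least $3/4$.

*Proof.* By Markov's inequality, $\Pr(|\Omega|>8N)\le1/8$.

Let $h=\lceil20\sqrt N\rceil$. A chain with $h$ points consists of $h$ increasing factor indices and $h$ nondecreasing times. The expected number of such chains in $\Omega$ is
$$\binom mh\binom{K+h-1}hq^h\le\Big(\frac{e^2qm(K+h)}{h^2}\Big)^h=\Big(\frac{e^2N}{h^2}+\frac{e^2qm}h\Big)^h .$$
We have $qm\le1100\Lambda^2/2^{20}\le K$, so $qm\le\sqrt N$. The expectation is therefore at most $(e^2/400+e^2/20)^h\le2^{-h}\le1/8$. $\blacksquare$

### A.4 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* **Error.** Since $Q_i^2\preceq Q_i$,
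$$\|x_{i-1}\|^2-\|x_i\|^2\ge\langle x_{i-1},Q_ix_{i-1}\rangle .$$
Summing over $i$ shows that the initial error satisfies $\|\Delta\|^2\le\|x\|^2$.

Condition on the guesses at the start of a phase. By Lemma A.3, good samples contribute at most $\frac14\|\Delta\|^2$ to the expected new squared error. By Lemma A.4, skipped phases contribute at most $\frac14\|\Delta\|^2$. After $J$ phases,
$$\mathbb E\|\Delta\|^2\le2^{-J}\|x\|^2\le\epsilon^2\|x\|^2/T.$$
Finally, $\tilde x_i-x_i=\sum_{j\le i}R_j\Delta_j$. By Cauchy–Schwarz, its squared norm is at most $\lambda m\|\Delta\|^2=T\|\Delta\|^2$ for all $i$ simultaneously.

**Depth and size.** A phase has depth at most $1+\lceil20\sqrt N\rceil$ and size at most $m+8N$. Since $N=O(T\log^2T)$ and $J=O(\log(T/\epsilon))$, the stated bounds follow.

**Vector operations.** Step 1 is a prefix sum. The increment in step 3 equals
$$\sigma r_i-\sum_{(j,u)\in\Omega,\ j<i}\sigma_ug_{j,u},$$
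where $\sigma=\sum_{t<K}(1-t/K)(\kappa*\kappa)(t)$ and $\sigma_u=\sum_{u\le t<K}(1-t/K)\kappa(t-u)$ are precomputed scalars. This is also a prefix sum. Both steps take $O(m+N)$ operations in $O(\log m)$ parallel steps.

For step 2, consider rectangles $Z\times U$ whose sides are dyadic intervals. For each such rectangle that meets $\Omega$, and each $\ell$, form
$$\sum_{(j,u)\in\Omega\cap(Z\times U)}(1-\theta_\ell)^{\max U-u}\,g_{j,u}$$
as soon as its terms are available. Each sample lies in $O(\log m\log K)$ rectangles.

The set $\{(j,u):(j,u)\prec(i,t)\}$ is a disjoint union of $O(\log m\log K)$ rectangles. The sum in (1) is the combination of their stored vectors with coefficients $p_\ell\theta_\ell(1-\theta_\ell)^{t-\max U}$. These stored vectors involve only predecessors of $(i,t)$, so no new dependency arises.

The cost is $O(N\Lambda\log m\log K)=O(T\log^5m)$ operations per phase. Summing along binary trees takes $O(\log m)$ parallel steps per round. $\blacksquare$

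*Proof of Corollary 4.2.* Add $\sum_{j<i}c_j$ to $r_i$, and add $\sum_{j\le i}c_j$ to $\tilde x_i$. The identities $(R_ir_i)_i=(I+A)\Delta$ and $\tilde x_i-x_i=\sum_{j\le i}R_j\Delta_j$ still hold. Initially $\|\Delta\|^2\le T\max_i\|x_i\|^2$, so $\lceil\log_2T\rceil$ additional phases suffice. $\blacksquare$

## Appendix B: Analysis of Static Flattening

### B.1 Proof of Theorem 4.3

Put $L=\lfloor m/(4D)\rfloor$ and $s=\lfloor\lambda L/14\rfloor$. Since $D\le T/112$,
$$L\ge\frac m{8D}\ge\frac{14}\lambda,\qquad s\ge\max\Big(1,\frac{\lambda L}{28}\Big).$$
Divide the first $4DL$ factor indices into $2D$ consecutive *segments* of length $2L$.

A *route* of length $r$ is a list of $L$-element sets $S_1,\dots,S_r$, taken from distinct segments in increasing order. Let $t_0=0$. Let $t_p$ be the first round after $t_{p-1}$ that uses a factor from $S_p$, or $D+1$ if there is none. We call $t_r$ the *finishing time* of the route.

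**Lemma B.1.** If some route of length $r\le s$ has finishing time $D+1$, then the conclusion of Theorem 4.3 holds.

*Proof.* We first build one factor that turns a given unit vector in a plane through the angle $\varphi=\pi/(2L)\le\lambda/2$.

The matrix $I-\lambda\operatorname{diag}(0,1)$ maps $(\cos\alpha,\sin\alpha)$ to $(\cos\alpha,(1-\lambda)\sin\alpha)$. For $\alpha\in[0,\pi/4]$, the sine of the angle between these vectors is at least $\lambda\sin\alpha\cos\alpha$. The angle is $0$ at $\alpha=0$ and at least $\lambda/2$ at $\alpha=\pi/4$, so it equals $\varphi$ for some $\alpha$ in between. That $\alpha$ satisfies $\sin^2\alpha\le2\varphi^2/\lambda^2$, and the image has squared norm at least
$$1-2\lambda\sin^2\alpha\ge1-\frac{\pi^2}{\lambda L^2}.$$
After an orthogonal change of coordinates, this applies to any starting direction and either sense of rotation.

Let $f_0,\dots,f_r$ be orthonormal and take $x=f_0$. Choose the $L$ matrices $Q_i$ with $i\in S_p$ to be supported on $\operatorname{span}(f_{p-1},f_p)$, and to turn the direction $f_{p-1}$ into $f_p$ in $L$ such steps. Set all other $Q_i$ to zero. Then $Mx$ is a multiple of $f_r$, and
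$$\|Mx\|^2\ge1-\frac{\pi^2s}{\lambda L}\ge1-\frac{\pi^2}{14}>\frac14 .$$

Let $F_p=\operatorname{span}(f_0,\dots,f_p)$. Factors outside $S_p$ map $F_{p-1}$ into itself, and factors in $S_p$ map it into $F_p$. By induction, every vector computed before round $t_p$ lies in $F_{p-1}$, whatever the coefficients are. Since $t_r=D+1$, the output lies in $F_{r-1}$ and is orthogonal to $Mx$. The error is therefore at least $1/2$.

The construction needs dimension $r+1\le1+T/(56D)$. A block-diagonal matrix with $b\times b$ blocks is a block butterfly factor matrix for every stride. Padding each $Q_i$ to size $b$ and repeating it along the diagonal gives the last claim of the theorem. $\blacksquare$

**Lemma B.2.** If every route of length at most $s$ finishes by round $D$, then $W\ge sLD$.

*Proof.* Given a segment $j$ and a time $t$, record for each of its $2L$ factors the first round after $t$ that uses it, or $D+1$ if there is none. Let $\mathrm{next}_j(t)$ be the $L$-th largest of these numbers. It is nondecreasing in $t$.

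For $0\le r\le s$ and $0\le j\le2D$, define $E_0(j)=E_r(0)=0$ and
$$E_r(j)=\max\big\{E_r(j-1),\ \mathrm{next}_j(E_{r-1}(j-1))\big\}.$$
By induction, $E_r(j)$ is the finishing time of some route of length at most $r$ within the first $j$ segments. Indeed, the second term is attained by appending the $L$ factors of segment $j$ whose next uses are latest. Hence $E_r(j)\le D$. Also by induction, $E_r(j)$ is nondecreasing in $r$.

Let $W_j$ be the number of multiplications by factors of segment $j$. Suppose $r\ge1$ and $E_r(j)=E_r(j-1)$. Then $\mathrm{next}_j(E_{r-1}(j-1))\le E_r(j-1)$, so more than $L$ factors of segment $j$ are used during the rounds
$$\big(E_{r-1}(j-1),\ E_r(j-1)\big].$$
These intervals are disjoint for different $r$. Thus $E_r(j)=E_r(j-1)$ for at most $W_j/L$ values of $r\in[s]$, and every other $E_r$ increases by at least $1$. Summing over the segments,
$$sD\ge\sum_{r=1}^sE_r(2D)\ge\sum_{j=1}^{2D}\Big(s-\frac{W_j}L\Big)\ge2sD-\frac WL.\qquad\blacksquare$$

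To finish, note that
$$sLD\ge\frac{\lambda L^2D}{28}\ge\frac{mT}{1792\,D}>W.$$
By Lemma B.2, some route of length at most $s$ has finishing time $D+1$. Lemma B.1 then proves Theorem 4.3. $\blacksquare$

### B.2 Proof of Proposition 4.4

We use the following result [16, Theorem 4.1]. For $X>0$ and $0<\eta\le1/2$, the function $e^{-u}$ is within $\eta$, uniformly on $[0,X]$, of a polynomial of degree
$$O\Big(\sqrt{\max\{X,\log(1/\eta)\}\,\log(1/\eta)}\Big).$$

If $\lambda>1/2$, replace $\lambda$ by $1$ while keeping the $Q_i$ fixed. This at most doubles $T$. Split the factors into at most $G$ consecutive groups, each with at most $m'=\lceil m/G\rceil\le2m/G$ factors. Put $\eta=\epsilon/(12m)$.

For one group, consider the ordered product
$$F(z)=\prod_i\big(I+(z-1)Q_i/\lambda\big)=\sum_{j=0}^{m'}F_jz^j .$$
Each factor is a contraction for $|z|=1$, so $\|F_j\|\le1$. The product that we want is $F(1-\lambda)=\sum_j(1-\lambda)^jF_j$.

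If $\lambda\le1/2$, then $(1-\lambda)^j=e^{-\gamma j}$ with $\gamma\le2\lambda$. If $\lambda=1$, then $(1-\lambda)^j$ is within $\eta$ of $e^{-\gamma j}$ with $\gamma=\ln(1/\eta)$. In both cases, some polynomial $P$ of degree $d=O(\sqrt{T/G}\,\log(1/\eta))$ satisfies $|P(j)-(1-\lambda)^j|\le2\eta$ for the integers $0\le j\le m'$.

Thus $\sum_jP(j)F_j$ approximates the group's product within $2\eta(m'+1)\le6\eta m/G$. The exact group products are contractions, so composing the approximations gives error at most $e^{6\eta m}-1\le\epsilon$.

It remains to evaluate $\sum_jP(j)F_j$. It is a linear combination of the operators
$$\sum_j\binom jrF_j=\frac{F^{(r)}(1)}{r!}=\lambda^{-r}\sum_{i_1<\dots<i_r}Q_{i_r}\cdots Q_{i_1},\qquad 0\le r\le d .$$
Their actions on a vector $f$ are obtained from $h_i^{(1)}=Q_if$ and $h_i^{(r)}=Q_i\sum_{j<i}h_j^{(r-1)}$. This takes $d$ rounds, each using every factor of the group once. Processing the groups in order gives depth at most $Gd$ and size at most $md$. $\blacksquare$

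## Appendix C: Proof of Proposition 4.5

Identify $\mathbb R^2$ with $\mathbb C$. Take $x=1$, and let every $B_i$ be multiplication by $(z-1)/2$. These factors are dissipative for $z\in[-1,1]$, and they satisfy the hypothesis of part 2 for $|z|\le1$.

The output is a random polynomial in $z$ of degree at most $D$. Its values on $[-1,1]$ are integrable, so by interpolation its coefficients are too. Its mean $P$ is therefore a polynomial of degree at most $D$. On the interval (for part 1) or the disc (for part 2),
$$\big|P(z)-(1+\lambda(z-1)/2)^m\big|\le\tfrac18,\qquad |P(z)|\le\tfrac98 .$$

The target equals $1$ at $z=1$, and equals $(1-1/m)^m\le1/e$ at $z=1-2/T$. The values of $P$ at these two points differ by at least $1-1/e-1/4>3/8$. Hence $|P'|\ge3T/16$ somewhere between them.

Markov's inequality on $[-1,1]$ gives $|P'|\le\frac98D^2$, which proves part 1. Bernstein's inequality on the unit disc gives $|P'|\le\frac98D$, which proves part 2. $\blacksquare$
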